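# The Gaussian Process Threshold: Posterior Predictions of Well-Specified Deep Neural Networks at Finite Width

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Gaussian processes (GPs) are the standard description of the distribution over functions of a deep neural network (DNN). At infinite width they give the prior [Neal, 1996, Matthews et al., 2018], the Bayesian posterior [Hron et al., 2020], and the ensemble produced by gradient descent [Jacot et al., 2018, Lee et al., 2019]. It is much less clear how many training points a finite network can absorb before this description fails. Rudner et al. [2019] solved the linearized dynamics of natural gradient descent and asked for which finite-width architectures the solution captures the distribution over trained functions. One of their motivations was predictive uncertainty, for which the benchmark is the exact posterior of the finite network.

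Quantitative Gaussian approximations of this posterior have mostly treated the data set as fixed [Trevisan, 2023, Celli and Peccati, 2025]. For $n$ training points labeled by a random network of width $m$ and input dimension $d$, Camilli et al. [2023] proved that one hidden layer is equivalent to a generalized linear model, in a regime that requires $n\ll m$ and $n\ll d^{5/4}$. Camilli et al. [2025] treated deep networks with $n\asymp m\asymp d$, as conjectured by Cui et al. [2023]. For shallow networks with $m\asymp d$, non-rigorous calculations describe feature learning at $n\asymp d^2$ [Barbier et al., 2025].

In this work, we locate the threshold. We consider fully connected networks of any fixed depth, with a Gaussian prior on every layer, unit-norm inputs, and labels drawn from the model. For uniform inputs and polynomially many samples, the threshold is $n\asymp md$, the number of first-layer weights.

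- With a fixed positive noise level, and for ReLU and the common smooth activations, the expected Kullback–Leibler divergence between the exact and the GP predictive distributions is $O(1/m+n/(md_{\rm eff}))$. This holds for every input distribution on the sphere, and $d_{\rm eff}=d$ for the uniform one (Theorem 1).
- For smooth activations, uniform inputs, $d\le m\le d^{O(1)}$ and $n\le c\,md/\log^2m$, the corresponding total variation bound holds down to zero noise (Theorem 2).
- For uniform inputs, large $m$ and $d$, $Cmd\le n\le d^{O(1)}$, and a GP kernel with a nonzero linear term, the exact predictive distribution stays a constant distance from the GP posterior and from the infinite-width natural gradient ensemble (Theorem 3).

The upper bounds use Stein kernels on Gaussian space [Chatterjee, 2009, Nourdin and Peccati, 2009] and their relation to Fisher information [Nourdin et al., 2014, Ledoux et al., 2015, Nourdin and Nualart, 2016]. We build the Stein kernel from the tangent kernel of the first layer, which gains the factor $d$. Without noise, we correct it by one natural gradient step.

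## 2 Preliminaries

In this section, we define the model and the predictive distributions to be compared, and we recall natural gradient descent.

### 2.1 Finite-Width Networks and Their Gaussian Process Limit

For a unit vector $x\in\mathbb R^d$, set $u^0=x$ and
$$z^l=W^lu^{l-1},\qquad u^l=m^{-1/2}\phi(z^l)\quad(1\le l\le L),\qquad f_\theta(x)=a^\top u^L. \tag{1}$$
Every hidden layer has width $m$. Under the prior, the entries of $\theta=(W^1,\dots,W^L,a)$ are independent standard normals. Throughout, $\xi$ denotes a standard normal variable.

**Assumption 1** (Activation). *The function $\phi$ is not a polynomial. It is either ReLU or smooth, meaning $C^3$ with $\phi',\phi'',\phi'''$ bounded. Moreover, $\phi$ is odd or $\mathbb E\phi(\xi)\ne0$.*

This covers ReLU, tanh, erf, sigmoid, softplus, GELU and SiLU.

Let $\kappa_0(r)=r$. For a centered Gaussian pair $(\zeta,\tilde\zeta)$ with variances $\kappa_{l-1}(1)$ and covariance $\kappa_{l-1}(r)$, define
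$$\kappa_l(r)=\mathbb E\,\phi(\zeta)\phi(\tilde\zeta),\qquad \dot\kappa_l(r)=\mathbb E\,\phi'(\zeta)\phi'(\tilde\zeta).$$
The infinite-width prior has covariance $\kappa(x\cdot\tilde x)$, where $\kappa=\kappa_L$. Gaussian differentiation gives $\kappa'=\prod_{l=1}^L\dot\kappa_l$.

We call a kernel *admissible* if it is a power series in $r$ with nonnegative summable coefficients, infinitely many of them positive. By Hermite expansion, $\kappa_1,\dots,\kappa_L$ and the infinite-width neural tangent kernel (NTK) are admissible. For $l\ge1$, we have $\kappa_l(0)=0$ if $\phi$ is odd, and $\kappa_l(0)>0$ otherwise.

### 2.2 Exact and Gaussian Predictive Distributions

**Assumption 2** (Well-Specified Labels). *The inputs $x_0,\dots,x_n$ are i.i.d. unit vectors, and $y_i=f_\theta(x_i)+\sigma\epsilon_i$ with $\sigma\in[0,1]$. Here $\theta$ follows the prior, $\epsilon$ is standard normal, and the inputs, $\theta$ and $\epsilon$ are independent.*

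The training set $(\mathcal X,\mathcal Y)$ consists of the points $1,\dots,n$, and $x_0$ is the test input. Put
$$N=n+1,\qquad \rho_{ij}=x_i\cdot x_j,\qquad K=(\kappa(\rho_{ij}))_{i,j=0}^n+\sigma^2I,\qquad d_{\rm eff}=1/\mathbb E\rho_{01}^2\in[1,d].$$

Given the inputs, let $\mathsf P$ be the law of $y=(y_0,\dots,y_n)$ and let $\mathsf Q=\mathcal N(0,K)$. Write $\mathsf P_j$ and $\mathsf Q_j$ for the conditional laws of $y_j$ given the other labels. Thus $\mathsf P_0$ is the exact posterior predictive distribution, and we denote its mean by $\hat f_{\rm B}$. The GP predictive distribution $\mathsf Q_0$ has mean $\hat f_\kappa$, where for an admissible kernel $\Theta$,
$$\hat f_\Theta=\Theta(x_0,\mathcal X)\big(\Theta(\mathcal X,\mathcal X)+\sigma^2I\big)^{-1}\mathcal Y. \tag{2}$$

Constants $c,C>0$ depend only on $\phi$ and $L$, and on the exponent $\gamma$ and the kernel $\Theta$ where these occur.

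### 2.3 Natural Gradient Descent

Let $J$ be the Jacobian of the outputs with respect to the trained weights, and suppose that $G=JJ^\top$ is invertible. Natural gradient descent applies $B=J^\top G^{-1}$ to the residual. As Rudner et al. [2019] observed, the resulting *natural NTK* is, up to scale, the identity on the data:
$$JB=I. \tag{3}$$
In the infinite-width limit, the linearized dynamics converge to
$$f_0(x_0)+\Theta(x_0,\mathcal X)\Theta(\mathcal X,\mathcal X)^{-1}\big(\mathcal Y-f_0(\mathcal X)\big), \tag{4}$$
where $\Theta$ is the NTK and $f_0$ is a fresh draw from the GP prior. For $\sigma=0$, this ensemble is Gaussian with mean $\hat f_\Theta$.

## 3 Posterior Predictions below the Threshold

In this section, we derive an integration by parts formula for the labels. We then use it to compare $\mathsf P_0$ with $\mathsf Q_0$, first with noise and then without.

### 3.1 The First-Layer Tangent Kernel as a Stein Kernel

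Write $f_\theta(x)=H(W^1x)$, where $H:\mathbb R^m\to\mathbb R$ depends on the remaining weights. Let $W'$ be an independent copy of $W^1$, let $\mathbb E'$ average over it, and put $W_t=tW^1+\sqrt{1-t^2}\,W'$. The vector $\bar u=\mathbb E_{W^1}u^L(x)$ does not depend on $x$.

Define a vector field $S_j$ in the variables $(\theta,\epsilon)$ whose only nonzero components are
$$\int_0^1\mathbb E'\big[\nabla H(W_tx_j)\big]x_j^\top\,dt\ \text{ along }W^1,\qquad \bar u\ \text{ along }a,\qquad \sigma\ \text{ along }\epsilon_j. \tag{5}$$
Set $T_{ij}=\langle\nabla y_i,S_j\rangle$.

**Proposition 1** (Stein Kernel of a Deep Network). *Under Assumptions 1 and 2, fix the inputs. For every locally Lipschitz $g(\theta,\epsilon)$ with polynomially bounded gradient,*
$$\mathbb E[y_jg]=\mathbb E\langle S_j,\nabla g\rangle. \tag{6}$$
*If $K\succeq\lambda I$ with $0<\lambda\le1$, then*
$$\mathbb E\|(T-K)K^{-1/2}\|_F^2\le\frac{C}{\lambda m}\|\rho\|_F^2. \tag{7}$$

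*Proof.* See Appendix B. □

The Gram matrix of the last hidden layer is also a Stein kernel for the outputs, but all its entries fluctuate at order $m^{-1/2}$. In $T$, apart from a harmless rank-one term, each fluctuation carries the extra factor $\rho_{ij}$.

The next lemma converts an approximate Gaussian integration by parts formula into a bound on predictions. It requires no lower bound on the marginal likelihood.

**Lemma 1** (From Scores to Predictions). *Let $K\succ0$ and let $\mathsf P'$ be a probability measure on $\mathbb R^N$. Suppose that $s_0,\dots,s_n\in L^2(\mathsf P')$ satisfy*
$$\mathbb E_{\mathsf P'}\big[(K^{-1}y)_j\psi-\partial_j\psi\big]=\mathbb E_{\mathsf P'}[s_j\psi]\qquad\text{for all }j\text{ and all }\psi\in C_c^\infty(\mathbb R^N). \tag{8}$$
*Then $\mathbb E_{\mathsf P'}\mathrm{KL}(\mathsf P'_j\|\mathsf Q_j)\le\frac12K_{jj}\mathbb E_{\mathsf P'}s_j^2$ and $\mathrm{KL}(\mathsf P'\|\mathsf Q)\le\frac12\mathbb E_{\mathsf P'}|K^{1/2}s|^2$.*

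*Proof.* See Appendix B. □

### 3.2 Predictions from Noisy Labels

**Theorem 1** (Gaussian Process Approximation with Noise). *Under Assumptions 1 and 2 with $\sigma>0$, for all $n,m,d$, each of*
$$\mathbb E\,\mathrm{KL}(\mathsf P_0\|\mathsf Q_0),\qquad \mathbb E(\hat f_{\rm B}-\hat f_\kappa)^2,\qquad \frac1N\mathbb E\,\mathrm{KL}(\mathsf P\|\mathsf Q)$$
*is at most*
$$\frac{C}{\sigma^6}\left(\frac1m+\frac{n}{m\,d_{\rm eff}}\right). \tag{9}$$

*Proof.* See Appendix B. □

For uniform inputs and $m\asymp d$, the bound tends to zero whenever $n=o(d^2)$. The width may therefore be only slightly larger than $\sqrt n$. The corrections of order $n/m$ predicted for general label vectors [Li and Sompolinsky, 2021] do not conflict with this, because our labels come from the prior.

### 3.3 Predictions from Noise-Free Labels

When $\sigma=0$, the posterior is the law of the initialization conditioned on interpolating the data, and (9) is vacuous. The proof of Theorem 1 uses the noise to move one label while holding the others fixed. By (3), a natural gradient step can do the same using the weights. The field $B$ is also the covering vector field of Malliavin calculus [Nualart, 2006].

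**Assumption 3** (Overparameterized First Layer). *The activation is smooth, the inputs are uniform on the sphere, $d_0\le d\le m\le d^\gamma$ for a fixed $\gamma\ge1$, and $n\le c_0\,md/\log^2m$.*

We take the step in the last hidden layer. Let $\mu=\mathbb E_xu^{L-1}(x)$. If $L=1$ or $\phi$ is odd, then $\mu=0$. We call this the *centered case* and set $\Pi=I$. Otherwise, $\Pi$ is the orthogonal projection onto $\mu^\perp$.

Given the lower layers, $w=W^L\Pi$ is a standard Gaussian vector in a subspace. Define
$$J=\partial y/\partial w,\qquad G=JJ^\top,\qquad A_i=\nabla_w^2y_i,\qquad G^{(2)}=(\operatorname{tr}A_iA_j)_{i,j}.$$

**Lemma 2** (Positive Definiteness of the Gram Matrix). *Fix $D\ge1$. Under Assumptions 1–3, with $c_0$ small enough and $d_0$ large enough in terms of $\phi,L,\gamma,D$, with probability at least $1-m^{-D}$,*
$$G\succeq cI,\qquad G^{(2)}\preceq CG,\qquad \sum_iA_i^2\preceq I, \tag{10}$$
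*and, outside the centered case, $|\mu|\ge c$.*

*Proof.* See Appendix C. □

Bounds like the first one in (10) were proved by Montanari and Zhong [2022] and Bombari et al. [2022]. The other two control the derivative of $B$.

**Theorem 2** (Gaussian Process Approximation without Noise). *There are $c_0,d_0,C$, depending only on $\phi,L,\gamma$, such that under Assumptions 1–3, for every $\sigma\in[0,1]$,*
$$\mathbb E\,\mathrm{TV}(\mathsf P_0,\mathsf Q_0)\le C\sqrt{\frac{n+d}{md}}. \tag{11}$$
*Moreover, there is an event $\mathcal I$, determined by the inputs and of probability at least $1-1/m$, such that $\mathbb E[1_{\mathcal I}(\hat f_{\rm B}-\hat f_\kappa)^2]\le C(n+d)/(md)$.*

*Proof.* See Appendix D. □

**Corollary 1** (Limits on Training below the Threshold). *Let $\hat f$ be any square-integrable prediction computed from $(x_0,\mathcal X,\mathcal Y)$ and independent randomness. In the setting of Theorem 1, with $\varepsilon^2$ denoting (9),*
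$$\mathbb E(y_0-\hat f)^2\ \ge\ \mathbb E(y_0-\hat f_\kappa)^2+\tfrac12\mathbb E(\hat f-\hat f_\kappa)^2-2\varepsilon^2.$$
*In the setting of Theorem 2, the same holds with $\varepsilon^2=C(n+d)/(md)$ and all expectations restricted to $\mathcal I$.*

*Proof.* See Appendix B. □

Corollary 1 applies to non-linearized natural gradient descent with any architecture. Below the threshold, any substantial departure from the GP mean increases the test error.

## 4 Discrepancy between Exact and Gaussian Predictions above the Threshold

We now show that the scale $md$ cannot be improved. We assume $\kappa'(0)>0$. This holds for all the activations listed after Assumption 1, since $\dot\kappa_l(0)\ge(\mathbb E\phi'(\zeta))^2$.

**Theorem 3** (Failure of the Gaussian Process Approximation). *Suppose that Assumptions 1 and 2 hold, the inputs are uniform, and $\kappa'(0)>0$. Fix $\gamma\ge1$ and an admissible kernel $\Theta$. There are $c,C>0$ such that, if $m,d\ge C$ and $Cmd\le n\le d^\gamma$, then for every $\sigma\in[0,1]$,*
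$$\mathbb E(\hat f_{\rm B}-\hat f_\Theta)^2\ge c\qquad\text{and}\qquad\mathbb E\,\mathrm{TV}(\mathsf P_0,\mathsf Q')\ge c.$$
*Here $\mathsf Q'$ is any distribution that is determined by $(x_0,\mathcal X,\mathcal Y)$ and symmetric about $\hat f_\Theta$.*

*Proof.* See Appendix E. □

Taking $\Theta=\kappa$ covers the GP posterior. Taking the NTK and $\sigma=0$ covers the ensemble (4). The proof finds a component of high polynomial degree that is learnable from $O(md)$ samples. Kernel methods cannot detect such components, a barrier identified by Ghorbani et al. [2021].

For $m\asymp d$, the threshold has the order of the total number of parameters. For $L\ge2$ and $m\gg d$, it is far below that number, which is of order $m^2$. Overparameterization alone therefore does not justify the GP description.

## 5 Conclusion

For well-specified networks of fixed depth, with uniform inputs and polynomially many samples, we showed under the stated conditions on the activation that the GP describes posterior predictions up to a sample size of order $md$, and no further. With fixed positive noise, the two sides match up to constants. Without noise, they match up to a factor $\log^2m$, for smooth activations and $m\ge d$. We have not treated arbitrary labels, and the estimator in Theorem 3 is not known to be efficient. We have also not shown that natural gradient descent follows its own linearization.

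## References

S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.

J. Barbier, F. Camilli, M.-T. Nguyen, M. Pastore, and R. Skerk. Statistical mechanics of extensive-width Bayesian neural networks near interpolation. arXiv:2505.24849, 2025.

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *PNAS*, 1992.

S. Bombari, M. H. Amani, and M. Mondelli. Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*, 2022.

F. Camilli, D. Tieplova, and J. Barbier. Fundamental limits of overparametrized shallow neural networks for supervised learning. arXiv:2307.05635, 2023.

F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier. Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime. *COLT*, 2025.

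L. Celli and G. Peccati. Entropic bounds for conditionally Gaussian vectors and applications to neural networks. Preprint, 2025.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields*, 2009.

H. Cui, F. Krzakala, and L. Zdeborová. Bayes-optimal learning of deep random networks of extensive-width. *ICML*, 2023.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.

J. Hron, Y. Bahri, R. Novak, J. Pennington, and J. Sohl-Dickstein. Exact posterior distributions of wide Bayesian neural networks. arXiv:2006.10541, 2020.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.

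M. Ledoux, I. Nourdin, and G. Peccati. Stein's method, logarithmic Sobolev and transport inequalities. *Geom. Funct. Anal.*, 2015.

J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.

Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks: The backpropagating kernel renormalization. *Phys. Rev. X*, 2021.

A. Matthews et al. Gaussian process behaviour in wide deep neural networks. *ICLR*, 2018.

A. Montanari and Y. Zhong. The interpolation phase transition in neural networks: Memorization and generalization under lazy training. *Ann. Statist.*, 2022.

R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.

I. Nourdin and D. Nualart. Fisher information and the fourth moment theorem. *Ann. Inst. H. Poincaré Probab. Statist.*, 2016.

I. Nourdin and G. Peccati. Stein's method on Wiener chaos. *Probab. Theory Related Fields*, 2009.

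I. Nourdin, G. Peccati, and Y. Swan. Entropy and the fourth moment phenomenon. *J. Funct. Anal.*, 2014.

D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

T. G. J. Rudner, F. Wenzel, Y. W. Teh, and Y. Gal. The natural neural tangent kernel: Neural network training dynamics under natural gradient descent. *NeurIPS Workshop on Bayesian Deep Learning*, 2019.

D. Trevisan. Wide deep neural networks with Gaussian weights are very close to Gaussian processes. Preprint, 2023.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

# Supplementary Material

## Appendix A  Concentration of the First-Layer Tangent Kernel

We write $O_*(\eta)$ for a random quantity whose $L^q$ norm is at most $C_q\eta$ for every $q<\infty$. In particular, an $m\times m$ standard Gaussian matrix has operator norm $O_*(\sqrt m)$.

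Let $z,\tilde z\in\mathbb R^m$ have i.i.d. coordinate pairs, standard normal with correlation $r$, independent of $H$. Run the network from $z^1=z$ and from $z^1=\tilde z$, and mark the second pass with tildes.

**Lemma 3** (Two-Point Estimates). *Under Assumption 1, uniformly in $r\in[-1,1]$:*

1. *$\langle u^l,\tilde u^l\rangle=\kappa_l(r)+O_*(m^{-1/2})$ for $1\le l\le L$.*
2. *If $r<1$, then $\langle\nabla H(z),\nabla H(\tilde z)\rangle=\kappa'(r)+O_*\big((m(1-r))^{-1/2}\big)$.*
3. *If $r=0$ and $p$ is a fixed polynomial, then as $m\to\infty$,*
$$\mathbb E\sum_jp(z_j)p(\tilde z_j)\,\partial_jH(z)\,\partial_jH(\tilde z)\ \to\ \big(\mathbb E\,p(\xi)\phi'(\xi)\big)^2\prod_{l=2}^L\dot\kappa_l(0).$$
4. *If $\phi$ is smooth, the gradients of $\langle u^L,\tilde u^L\rangle$ and $\langle\nabla H(z),\nabla H(\tilde z)\rangle$ have expected squared norm at most $C/m$. Gradients are taken in $W^L$ if $L\ge2$, and in $(z,\tilde z)$ if $L=1$.*

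*Proof.* **Forward pass.** Let $\hat\Sigma_l$ be the Gram matrix of $(u^l,\tilde u^l)$. Let $\Sigma_l$ have diagonal $\kappa_l(1)$ and off-diagonal $\kappa_l(r)$, and set $\hat\Sigma_0=\Sigma_0$. Given the earlier layers, the pairs $(z_j^l,\tilde z_j^l)$ are i.i.d. $\mathcal N(0,\hat\Sigma_{l-1})$. Moment bounds for independent sums give
$$\hat\Sigma_l=\Phi(\hat\Sigma_{l-1})+O_*(m^{-1/2}),\qquad \nu_l:=\frac1m\sum_j\phi'(z^l_j)\phi'(\tilde z^l_j)=\dot\Phi(\hat\Sigma_{l-1})+O_*(m^{-1/2}),$$
where $\Phi(\Sigma)$ and $\dot\Phi(\Sigma)$ are the corresponding expectations under $\mathcal N(0,\Sigma)$.

For smooth $\phi$, the integrands have second derivatives of at most linear growth. By Gaussian interpolation, both maps change by at most $C(1+\|\Sigma\|)\|\Sigma-\Sigma_l\|$ between $\Sigma_l$ and $\Sigma$.

For ReLU, let $\varrho$ be the correlation of $\Sigma$. Then $\Phi$ has diagonal $\Sigma_{ii}/2$ and off-diagonal $\sqrt{\Sigma_{11}\Sigma_{22}}\,F(\varrho)$, where $F(-1)=0$ and
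$$F'(\varrho)=\dot\Phi(\Sigma)=\frac{\pi-\arccos\varrho}{2\pi}.$$
Since $2F$ is convex and $2F(1)=1$, the correlation $\varrho_l$ of $\Sigma_l$ satisfies $0\le\varrho_l\le1-2^{-l}(1-r)$ for $l\ge1$. Also $|\arccos s-\arccos t|\le C|s-t|/\sqrt{1-t}$ for $s\in[-1,1]$ and $t\in[0,1)$. Hence, for $l\ge1$,
$$\|\Phi(\Sigma)-\Phi(\Sigma_l)\|+\sqrt{1-r}\,|\dot\Phi(\Sigma)-\dot\Phi(\Sigma_l)|\le C\|\Sigma-\Sigma_l\|.$$
This follows from the formulas when the variances of $\Sigma$ are within a factor two of those of $\Sigma_l$. Otherwise $\|\Sigma-\Sigma_l\|\ge c$, and it follows from $\|\Phi(\Sigma)\|\le C\|\Sigma\|$ and $|\dot\Phi|\le1$.

In both cases, induction gives part 1 and
$$\nu_l=\dot\kappa_l(r)+O_*\big((m(1-r))^{-1/2}\big). \tag{12}$$

**Backward pass.** We use the conditioning argument of Arora et al. [2019]. Set
$$g^L=a,\qquad b^l=\phi'(z^l)\odot g^l,\qquad g^l=m^{-1/2}(W^{l+1})^\top b^{l+1}.$$
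Then $\nabla H(z)=m^{-1/2}b^1$ almost surely. Moreover, $b^l=M_la$ for a matrix $M_l$ independent of $a$ with $\|M_l\|=O_*(1)$. Put $\Gamma_l=\langle b^l,\tilde b^l\rangle/m$ and $\Gamma_{L+1}=1$.

For $l<L$, let $P$ project onto the span of $u^l$ and $\tilde u^l$. With a fresh Gaussian matrix $W''$, put $W^\circ=W^{l+1}(I-P)+W''P$. This matrix is standard Gaussian and independent of $(z^l,\tilde z^l,b^{l+1},\tilde b^{l+1})$. Replacing $W^{l+1}$ by $W^\circ$ in the formula for $g^l$ changes $g^l$ by
$$m^{-1/2}P(W''-W^{l+1})^\top M_{l+1}a.$$
The matrix applied to $a$ has rank at most two, has norm $O_*(1)$, and is independent of $a$. So the change has Euclidean norm $O_*(1)$. The same holds for $\tilde g^l$.

After the replacement, the coordinate pairs are conditionally i.i.d. centered Gaussians with covariance $\Gamma_{l+1}$ and variances $O_*(1)$. Consequently, for weights $\pi_j$ determined by $(z^l,\tilde z^l)$,
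$$\frac1m\sum_j\pi_jg^l_j\tilde g^l_j=\Gamma_{l+1}\cdot\frac1m\sum_j\pi_j+O_*(m^{-1/2})\max_j|\pi_j|. \tag{13}$$
For $l=L$, this holds directly by the independence of $a$.

With $\pi_j=\phi'(z_j^l)\phi'(\tilde z_j^l)$, equation (13) reads $\Gamma_l=\nu_l\Gamma_{l+1}+O_*(m^{-1/2})$. Together with (12), this gives part 2. For part 3, take $l=1$ and $\pi_j=(p\phi')(z_j)(p\phi')(\tilde z_j)$, whose maximum is $O_*(m^{1/4})$.

**Gradients.** Let $L\ge2$ and $\hat W=m^{-1/2}W^L$. Then $\Gamma_1=m^{-1}(b^L)^\top\hat WM\hat W^\top\tilde b^L$, where $M$ does not depend on $(W^L,a)$ and $\|M\|=O_*(1)$. Differentiating either explicit factor $\hat W$ gives a rank-one matrix of norm $O_*(m^{-1/2})$. Differentiating $b^L$ gives
$$m^{-1}\big(\phi''(z^L)\odot a\odot M'a\big)(u^{L-1})^\top,$$
where $M'$ is independent of $a$ and $\|M'\|=O_*(1)$. Since $\mathbb E_a|a\odot M'a|^2\le3m\|M'\|^2$, its expected squared norm is $O(1/m)$. The term from $\tilde b^L$ is symmetric.

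The gradient of $\langle u^L,\tilde u^L\rangle$ is $m^{-1/2}(\phi'(z^L)\odot\tilde u^L)(u^{L-1})^\top$ plus a symmetric term, and it obeys the same bound.

For $L=1$, the two gradients in $z$ are $m^{-1}a\odot a\odot\phi''(z)\odot\phi'(\tilde z)$ and $m^{-1/2}\phi'(z)\odot\tilde u^1$, and the bound is immediate. □

## Appendix B  The Stein Kernel and Noisy Labels

*Proof of Proposition 1.* Decompose $y_j=(H(W^1x_j)-a^\top\bar u)+a^\top\bar u+\sigma\epsilon_j$. The first term is centered in $W^1$. To it we apply the Gaussian covariance identity [Chatterjee, 2009], valid for functions with square-integrable weak gradients:
$$\operatorname{Cov}\big(F(W^1),g(W^1)\big)=\int_0^1\mathbb E\langle\nabla F(W_t),\nabla g(W^1)\rangle\,dt.$$
To the other two terms we apply Gaussian integration by parts in $a$ and in $\epsilon_j$. This proves (6).

Since $\kappa(\rho_{ij})=\kappa(0)+\rho_{ij}\int_0^1\kappa'(t\rho_{ij})\,dt$, we have $T-K=\Delta+\beta\mathbf 1^\top$, where
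$$\Delta_{ij}=\rho_{ij}\int_0^1\mathbb E'\big[\langle\nabla H(W^1x_i),\nabla H(W_tx_j)\rangle-\kappa'(t\rho_{ij})\big]dt,\qquad \beta_i=\langle u^L(x_i),\bar u\rangle-\kappa(0). \tag{14}$$
The pair $(W^1x_i,W_tx_j)$ has correlation $t\rho_{ij}$, and $\int_0^1(1-t\rho_{ij})^{-1/2}dt\le2$. Lemma 3(2) therefore gives $\mathbb E\Delta_{ij}^2\le C\rho_{ij}^2/m$.

If $\phi$ is odd, then $\bar u=0$ and $\beta=0$. Otherwise, Lemma 3(1) with $r=0$ and Jensen's inequality give $\mathbb E\beta_i^2\le C/m$. In that case $K\succeq\kappa(0)\mathbf 1\mathbf 1^\top$ implies $\mathbf 1^\top K^{-1}\mathbf 1\le1/\kappa(0)$. In both cases,
$$\|(\Delta+\beta\mathbf 1^\top)K^{-1/2}\|_F^2\le2\lambda^{-1}\|\Delta\|_F^2+C|\beta|^2. \tag{15}$$
Taking expectations and using $N\le\|\rho\|_F^2$ proves (7). □

*Proof of Lemma 1.* By (8), the distributional gradient of $\mathsf P'$ is the locally finite measure $(s-K^{-1}y)\mathsf P'$. Hence $\mathsf P'$ has a density $p$, which lies in $W^{1,1}_{\rm loc}$ and satisfies $\nabla p=(s-K^{-1}y)p$. Thus $s=\nabla\log(d\mathsf P'/d\mathsf Q)$.

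The Gaussian logarithmic Sobolev inequality [Gross, 1975] states that, for a Gaussian measure $\mathsf N$ with covariance $\Sigma$,
$$\mathrm{KL}(\nu\|\mathsf N)\le\tfrac12\mathbb E_\nu\big|\Sigma^{1/2}\nabla\log(d\nu/d\mathsf N)\big|^2.$$
This gives the second claim.

On almost every line in direction $j$, the density $p$ is locally absolutely continuous, and $s_j$ is the derivative of $\log(d\mathsf P'_j/d\mathsf Q_j)$. The variance of $\mathsf Q_j$ is $1/(K^{-1})_{jj}\le K_{jj}$. Apply the one-dimensional inequality and average over the other coordinates. □

We also use the following consequence of the variational formula for KL, obtained from linear test functions:
$$(\text{mean of }\nu-\text{mean of }\mathsf Q_j)^2\le2K_{jj}\,\mathrm{KL}(\nu\|\mathsf Q_j). \tag{16}$$

*Proof of Theorem 1.* Fix the inputs and let $R=(T-K)K^{-1}$, with columns $R_j$. Apply (6) to $g=\psi(y)$ and multiply by $K^{-1}$:
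$$\mathbb E\big[(K^{-1}y)_j\psi-\partial_j\psi\big]=\mathbb E\langle R_j,\nabla\psi(y)\rangle=\sigma^{-1}\mathbb E\big[\langle R_j,\epsilon\rangle\psi(y)\big].$$
The second equality is integration by parts in $\epsilon$, on which $R$ does not depend. So (8) holds for $\mathsf P$ with $s=\sigma^{-1}\mathbb E[R^\top\epsilon\mid y]$. By (7) with $\lambda=\sigma^2$,
$$\sigma^2\,\mathbb E|s|^2\le\mathbb E|K^{1/2}s|^2\le\sigma^{-2}\,\mathbb E\|RK^{1/2}\|_F^2\le\frac{C\|\rho\|_F^2}{\sigma^4m}.$$

Lemma 1 now bounds both $\sum_j\mathbb E\,\mathrm{KL}(\mathsf P_j\|\mathsf Q_j)$ and $\mathrm{KL}(\mathsf P\|\mathsf Q)$ by $C\|\rho\|_F^2/(\sigma^6m)$. Average over the inputs. The $N$ summands become equal by exchangeability, and $\mathbb E\|\rho\|_F^2=N(1+n/d_{\rm eff})$. The bound on the means follows from (16). □

*Proof of Corollary 1.* Condition on the data and on the randomness of $\hat f$. The difference of the two test errors then equals
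$$\mathbb E(\hat f-\hat f_\kappa)^2-2\,\mathbb E\big[(\hat f-\hat f_\kappa)(\hat f_{\rm B}-\hat f_\kappa)\big].$$
Now use $2st\le s^2/2+2t^2$. Since $\mathcal I$ is determined by the inputs, the same calculation applies on $\mathcal I$. □

## Appendix C  Positive Definiteness of the Gram Matrix

We use three standard facts.

**(a) Concentration** [Vershynin, 2018]. A centered 1-Lipschitz function of a uniform unit vector in $\mathbb R^d$ has sub-Gaussian norm at most $C/\sqrt d$. An $N\times m$ matrix with independent centered rows of sub-Gaussian norm at most $\tau$ has operator norm at most $C\tau\sqrt{N+m}$, with probability at least $1-2e^{-m}$.

**(b) Matrix Chernoff bounds** [Tropp, 2012]. Let $Y$ be a sum of independent positive semidefinite $N\times N$ matrices of norm at most $\Lambda$, with $\mu_-I\preceq\mathbb EY\preceq\mu_+I$. Then $Y\succeq\frac12\mu_-I$ except with probability $Ne^{-\mu_-/(8\Lambda)}$, and $Y\preceq2\mu_+I$ except with probability $Ne^{-\mu_+/(3\Lambda)}$.

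**(c) Incoherence.** Call at most $d^{\gamma+2}$ unit vectors *incoherent* if their pairwise inner products are at most $d^{-1/3}$ in absolute value. By Gershgorin's theorem, for $k\ge k_0=\lceil3\gamma+9\rceil$, the entrywise $k$-th power of their Gram matrix has spectrum in $[1/2,3/2]$. Hence the matrix of an admissible kernel on these vectors is at least $cI$. By (a), for large $d$, uniform inputs are incoherent except with probability $e^{-cd^{1/3}}$.

*Proof of Lemma 2.* Each event below fails with probability $o(m^{-D})$.

**The features.** Since $d\le m$, we may assume $\|W^l\|\le3\sqrt m$ for all $l<L$. Then $u=u^{L-1}$ is bounded by $C$ and $C$-Lipschitz on the sphere.

Write $u_i=u(x_i)$ and $v_i=\Pi u_i=\Pi(u_i-\mu)$, and let $V$ have rows $v_i^\top$. Given the weights, the vectors $u_i-\mu$ are independent and centered, with sub-Gaussian norm at most $C/\sqrt d$. By (a),
$$\|V\|^2\le C(N+m)/d,\qquad \max_{i\ne j}|\langle v_i,v_j\rangle|\le d^{-2/5}. \tag{17}$$
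Outside the centered case, (a) also gives $\langle u_i,\mu/|\mu|\rangle=|\mu|+o(1)$ for all $i$.

Lemma 3(1) with large $q$ gives $|u_i|^2=\kappa_{L-1}(1)+o(1)$ for all $i$. It also gives
$$|\mu|^2=\mathbb E_{x,\tilde x}\langle u(x),u(\tilde x)\rangle=\kappa_{L-1}(0)+o(1).$$
Both statements are trivial for $L=1$. This proves the claim about $\mu$ and shows that $|v_i|^2=\kappa_{L-1}(1)-\kappa_{L-1}(0)+o(1)\ge c$. By (17), the unit vectors $\hat v_i=v_i/|v_i|$ are incoherent.

**The expected matrices.** Condition on the inputs, the lower layers and $a$. Let $\omega_1,\dots,\omega_m$ be the rows of $W^L$. Then
$$G=\frac1m\sum_{t=1}^m a_t^2M^{(1)}(\omega_t),\qquad G^{(2)}=\frac1m\sum_{t=1}^m a_t^2M^{(2)}(\omega_t),$$
where
$$M^{(p)}_{ij}(\omega)=\phi^{(p)}(\omega\cdot u_i)\,\phi^{(p)}(\omega\cdot u_j)\,\langle v_i,v_j\rangle^p.$$
By Schur's inequalities, both $M^{(p)}$ are positive semidefinite with norm at most $C\|V\|^2$. Put $K_p=\mathbb EM^{(p)}(\omega)$.

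For $\tau\in\mathbb R^N$, expand $g(\omega)=\sum_i\tau_i\phi(\omega\cdot u_i)$ into Hermite components $g_k$ in the variable $\Pi\omega$. Then
$$\tau^\top K_1\tau=\sum_kk\,\mathbb Eg_k^2,\qquad \tau^\top K_2\tau=\sum_kk(k-1)\,\mathbb Eg_k^2,\qquad \mathbb Eg_k^2=\mathbb E\sum_{i,j}\tau_i\tau_jc_{ik}c_{jk}\langle\hat v_i,\hat v_j\rangle^k.$$
Here $c_{ik}$ is the $k$-th normalized Hermite coefficient of $\xi\mapsto\phi(|v_i|\xi+\omega\cdot(u_i-v_i))$, and the shift $\omega\cdot(u_i-v_i)$ is independent of $\Pi\omega$. By (c), for $k\ge k_0$, the quantity $\mathbb Eg_k^2$ is within a factor two of $\sum_i\tau_i^2\,\mathbb Ec_{ik}^2$.

The sum $\sum_{k\ge k_0}c_{ik}^2$ is a squared distance to the polynomials of degree less than $k_0$. It is continuous in $|v_i|$ and the shift, and it is positive because $\phi$ is not a polynomial. We have $|v_i|\in[c,C]$, and the shift lies in $[-1,1]$ with probability at least $c$. Compactness gives $K_1\succeq cI$.

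Also $\sum_kk(k-1)c_{ik}^2\le|v_i|^4\|\phi''\|_\infty^2$. Splitting the sum for $K_2$ at $k_0$ gives $K_2\preceq k_0K_1+CI\preceq CK_1$.

**Concentration.** We may assume $|a|^2/m\in[1/2,2]$ and $\max_t a_t^2\le(2D+4)\log m$. After conjugation by $K_1^{-1/2}$, the summands of $G$ and $G^{(2)}$ have norm at most
$$\Lambda=\frac{CD(N+m)\log m}{md}.$$
Choosing $c_0$ small and $d_0$ large makes $\Lambda\log m$ as small as we wish. Then (b) gives $G\succeq K_1/4$ and $G^{(2)}\preceq CK_1$.

Finally, $\sum_iA_i^2$ is block diagonal, with blocks $m^{-1}a_t^2\sum_i\phi''(\omega_t\cdot u_i)^2|v_i|^2v_iv_i^\top$. Each has norm at most $C\Lambda\le1$. □

## Appendix D  Natural Gradients and Noise-Free Labels

For a compactly supported $C^1$ vector field $U$ of a standard Gaussian vector $w$, put $\delta U=\langle U,w\rangle-\operatorname{div}U$. For every $C^1$ function $g$ [Nualart, 2006, Section 1.3],
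$$\mathbb E\langle U,\nabla g\rangle=\mathbb E[g\,\delta U],\qquad \mathbb E(\delta U)^2\le\mathbb E|U|^2+\mathbb E\|\nabla U\|_F^2. \tag{18}$$
We apply this to $w=W^L\Pi$, conditionally on all remaining variables.

*Proof of Theorem 2.* **Step 1: Localization.** Take a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define
$$\chi(\theta)=\chi_0\Big(m^{-3}\big(|\theta|^2+\operatorname{tr}G^{-1}+|\mu|^{-2}\big)\Big).$$
Omit $|\mu|^{-2}$ in the centered case, and set $\chi=0$ wherever the argument is undefined. Then $\chi$ is $C^1$ and compactly supported.

Let $\mathcal G$ be the event that the conclusions of Lemma 2 hold and $|\theta|^2\le m^3/2$. On $\mathcal G$ we have $\chi=1$ and $\nabla\chi=0$. Put $\eta=\Pr(\mathcal G^c\mid x_0,\dots,x_n)$, so that $\mathbb E\eta\le2m^{-D}$.

Let $\mathcal I$ be the event that the inputs are incoherent and $\eta\le m^{-D/2}$. It is symmetric in the inputs, and it has probability at least $1-1/m$ if $D\ge4$. Fix inputs in $\mathcal I$. By (c), $K\succeq cI$.

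On the support of $\chi$, the quantities $S_j$, $\nabla\chi$, $B=J^\top G^{-1}$, $R=(T-K)K^{-1}$, $\nabla_wB$ and $\nabla_wR$ are bounded by a fixed power of $m$. This follows from the chain rule and the bounds on $|\theta|$, $G^{-1}$ and $|\mu|^{-1}$. The power does not depend on $D$.

**Step 2: The score.** Apply (6) to $g=\chi^2\psi(y)$ and multiply by $K^{-1}$. With $\bar S_j=\sum_kS_k(K^{-1})_{kj}$,
$$\mathbb E\big[\chi^2\big((K^{-1}y)_j\psi-\partial_j\psi\big)\big]=\mathbb E\big[\chi^2\langle R_j,\nabla\psi\rangle\big]+2\,\mathbb E\big[\chi\psi\langle\bar S_j,\nabla\chi\rangle\big].$$

Let $U_j=\chi BR_j$, the localized natural gradient step for the residual $R_j$. By (3), $\chi\langle R_j,\nabla\psi\rangle=\langle U_j,\nabla_w[\psi(y)]\rangle$. Applying (18) with $g=\chi\psi(y)$ turns the right-hand side into $\mathbb E[\chi\psi\,\Xi_j]$, where
$$\Xi_j=\delta U_j+\langle2\bar S_j-BR_j,\nabla\chi\rangle.$$

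Let $Z=\mathbb E\chi^2\ge1-\eta$, and let $\mathsf P^\chi$ be the law of $y$ after reweighting by $\chi^2/Z$. By Cauchy–Schwarz and the Riesz representation theorem, $\mathsf P^\chi$ satisfies (8) with $\mathbb E_{\mathsf P^\chi}s_j^2\le\mathbb E\Xi_j^2/Z$. Lemma 1 gives
$$\mathbb E_{\mathsf P^\chi}\mathrm{KL}(\mathsf P^\chi_j\|\mathsf Q_j)\le C\,\mathbb E\Xi_j^2. \tag{19}$$

**Step 3: The derivative of the natural gradient.** Let $\partial_\alpha$ range over orthonormal coordinates of $w$, and put $J_\alpha=\partial_\alpha J$. Differentiation gives
$$\partial_\alpha B=(I-BJ)J_\alpha^\top G^{-1}-BJ_\alpha B,$$
where $I-BJ$ is an orthogonal projection. On $\mathcal G$, the bounds (10) imply $\|B\|\le C$ and, for every vector $\tau$,
$$\sum_\alpha|J_\alpha^\top G^{-1}\tau|^2=\tau^\top G^{-1}G^{(2)}G^{-1}\tau\le C|\tau|^2,\qquad \sum_\alpha|J_\alpha B\tau|^2=\sum_i|A_iB\tau|^2\le C|\tau|^2.$$
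Therefore, on $\mathcal G$,
$$|U_j|^2+\|\nabla_wU_j\|_F^2\le C\big(|R_j|^2+\|\nabla_wR_j\|_F^2\big).$$

By (7), $\mathbb E\|R\|_F^2\le C\|\rho\|_F^2/m$. Differentiating (14) and using Lemma 3(4) gives
$$\mathbb E|\nabla_w\Delta_{ij}|^2\le C\rho_{ij}^2/m,\qquad \mathbb E|\nabla_w\beta_i|^2\le C/m.$$
For $L=1$, this uses that the linear part of $W^1\mapsto(W^1x_i,W_tx_j)$ has norm at most $\sqrt2$. Applying (15) to each derivative shows that $\mathbb E\|\nabla_wR\|_F^2\le C\|\rho\|_F^2/m$.

Off $\mathcal G$, we use the polynomial bounds of Step 1. By (18), for some $C_1$ independent of $D$,
$$\sum_j\mathbb E\Xi_j^2\le C\|\rho\|_F^2/m+m^{C_1}\eta\le C\|\rho\|_F^2/m, \tag{20}$$
once we fix $D\ge2C_1+16$.

**Step 4: Removing the cutoff.** We have $\mathrm{TV}(\mathsf P,\mathsf P^\chi)\le\eta$. The quantity $\mathbb E_{\mathsf P}\mathrm{TV}(\mathsf P_j,\mathsf Q_j)$ is the total variation distance between $\mathsf P$ and the law obtained from $\mathsf P$ by redrawing $y_j$ from $\mathsf Q_j$. It therefore changes by at most $2\eta$ when $\mathsf P$ is replaced by $\mathsf P^\chi$. Pinsker's inequality, (19) and (20) give
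$$\frac1N\sum_j\mathbb E_{\mathsf P}\mathrm{TV}(\mathsf P_j,\mathsf Q_j)\le2\eta+C\sqrt{\frac{\|\rho\|_F^2}{Nm}}.$$
Average over the inputs, using exchangeability, $\Pr(\mathcal I^c)\le1/m$ and $\mathbb E\|\rho\|_F^2=N(1+n/d)$. This proves (11).

For the means, let $e_j=(K^{-1}y)_j/(K^{-1})_{jj}$, which is $y_j$ minus the mean of $\mathsf Q_j$. Let $\psi_j$ be its conditional expectation under $\mathsf P$ given the other labels, so that $\psi_0=\hat f_{\rm B}-\hat f_\kappa$. By (16), (19) and Hölder's inequality,
$$\|\psi_j\|_2^2=\mathbb E[\chi^2e_j\psi_j]+\mathbb E[(1-\chi^2)e_j\psi_j]\le C\|\Xi_j\|_2\|\psi_j\|_2+\eta^{1/2}\|e_j\|_4^2.$$
Since $\|e_j\|_4^2\le CN\le Cm^2$ and $\eta^{1/2}\le m^{-4}$, we obtain $\|\psi_j\|_2^2\le C\,\mathbb E\Xi_j^2+C/m$. Sum over $j$, apply (20), and average over inputs in $\mathcal I$. □

## Appendix E  Discrepancy above the Threshold

Inner products and norms of functions of $x$ are taken in $L^2$ of the uniform probability measure on the sphere. We write $[t]_M$ for $t$ clipped to $[-M,M]$, and $h_k$ for the normalized Hermite polynomial. Let $\mathcal P_k$ project onto the spherical harmonics of degree $k$, a space of dimension $D_k\ge c_kd^k$. We use three more facts.

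**(d) Harmonics.** A harmonic $g$ of degree $k$ with $\|g\|_2\le1$ satisfies $\|g\|_\infty\le\sqrt{D_k}$ and $\|g\|_4\le3^{k/2}$ [Beckner, 1992]. Hence $\|g-[g]_M\|_2\le3^k/M$.

**(e) Dot-product kernels.** By the Funk–Hecke formula, an admissible kernel $\Theta$ acts on these harmonics as a scalar in $[0,\Theta(1)/D_k]$. The kernel $(x\cdot\tilde x)^k$ has trace
$$\omega_k=\prod_{i=0}^{k-1}\frac{d-2+i}{d-2+2i}\ge2^{-k}$$
on them. This is the reciprocal of the leading coefficient of the Gegenbauer polynomial normalized to equal one at one.

**(f) Uniform convergence.** Suppose that the functions in a class are, at each input, polynomials of degree at most $k+1$ in $p$ parameters. Then the class and its clipped version have pseudo-dimension at most $C_kp$ [Goldberg and Jerrum, 1995]. For i.i.d. pairs $(x_i,y_i)$, it follows that
$$\mathbb E\sup_g\Big|\frac1n\sum_{i=1}^ny_i[g(x_i)]_M-\mathbb E\,y_1[g(x_1)]_M\Big|\le C_kM\,(\mathbb Ey_1^2)^{1/2}\sqrt{p/n}$$
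[van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1].

*Proof of Theorem 3.* Since $\phi$ is not a polynomial, we can fix $k>2\gamma$ with $\mathbb E\phi(\xi)h_k(\xi)\ne0$. Let $\mathcal F$ consist of the functions
$$\mathcal P_k\sum_{j=1}^m\alpha_j(v_j\cdot x)^k,\qquad \alpha_j\in\mathbb R,\ v_j\in\mathbb R^d,$$
of norm at most one. This class satisfies (f) with $p=m(d+1)$.

**Step 1: The network correlates with $\mathcal F$.** For standard normal $z\in\mathbb R^m$, let
$$\alpha_j=\mathbb E_z[H(z)h_k(z_j)]=k^{-1/2}\,\mathbb E_z[\partial_jH(z)h_{k-1}(z_j)].$$
By Lemma 3(3) and $\kappa'(0)>0$,
$$\mathbb E|\alpha|^2\to\big(\mathbb E\phi(\xi)h_k(\xi)\big)^2\prod_{l=2}^L\dot\kappa_l(0)>0.$$

Put $g_0(x)=\sum_j\alpha_jh_k((W^1x)_j)$ and $g_*=\mathcal P_kg_0$. The projection removes the lower-order terms of $h_k$, so $g_*/\|g_*\|_2\in\mathcal F$ whenever $g_*\ne0$. Hermite orthogonality gives
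$$\mathbb E_{W^1}[f_\theta(x)g_0(\tilde x)]=\mathbb E_{W^1}[g_0(x)g_0(\tilde x)]=|\alpha|^2(x\cdot\tilde x)^k.$$
By (e), for large $m$,
$$\mathbb E\langle f_\theta,g_*\rangle=\mathbb E\|g_*\|_2^2=\omega_k\,\mathbb E|\alpha|^2\ge c.$$

Let $S=\sup_{g\in\mathcal F}\langle f_\theta,g\rangle$. Since $\langle f_\theta,g_*\rangle\le S\|g_*\|_2$, Cauchy–Schwarz gives $\mathbb ES^2\ge c$. Also $\mathbb ES^4\le\mathbb Ef_\theta(x_0)^4\le C$. Hölder's inequality then gives $\mathbb ES\ge c_1>0$.

**Step 2: The correlation is learnable.** Choose $\hat g$ measurably from a countable dense subset of $\mathcal F$ so as to maximize $\frac1n\sum_{i=1}^ny_i[g(x_i)]_M$ to within $1/n$. Given $\theta$, the training pairs are i.i.d. Hence (d) and (f) give, for $M\ge1$,
$$\mathbb E\langle f_\theta,\hat g\rangle\ge c_1-C/M-CM\sqrt{md/n}. \tag{21}$$

**Step 3: The kernel predictor misses it.** Let $\mathcal J$ be the event that the training inputs are incoherent. On $\mathcal J$, by (c), the coefficient vector $(\Theta(\mathcal X,\mathcal X)+\sigma^2I)^{-1}\mathcal Y$ has $\ell^1$ norm at most $C\sqrt n\,|\mathcal Y|$. Regard $\hat f_\Theta$ as a function of the test input. By (d) and (e),
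$$\mathbb E\big[1_{\mathcal J}|\langle\hat f_\Theta,\hat g\rangle|\big]\le Cn/\sqrt{D_k}\le Cd^{\gamma-k/2}=o(1). \tag{22}$$

Let $e=y_0-\hat f_\Theta$. We claim that $\mathbb E[1_{\mathcal J}e^2]\le C$. With $A=(\Theta(\rho_{ij}))_{i,j=0}^n+\sigma^2I$, we have $e=(A^{-1}y)_0/(A^{-1})_{00}$ and $1/(A^{-1})_{00}\le A_{00}\le C$. Let $\mathcal J'\subset\mathcal J$ be the event that all $N$ inputs are incoherent. By exchangeability and (c),
$$\mathbb E[1_{\mathcal J'}e^2]\le\frac CN\,\mathbb E\big[1_{\mathcal J'}|A^{-1}y|^2\big]\le C.$$
On $\mathcal J\setminus\mathcal J'$, the second moment of $e$ given the inputs is at most $Cn^2$, and this event has probability at most $e^{-cd^{1/3}}$. This proves the claim.

**Step 4: Conclusion.** The pair $(x_0,\epsilon_0)$ is independent of $\theta$ and of the training set. Therefore $\mathbb E[1_{\mathcal J}e\,\hat g(x_0)]=\mathbb E[1_{\mathcal J}\langle f_\theta-\hat f_\Theta,\hat g\rangle]$.

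Put $\tau=1_{\mathcal J}[\hat g(x_0)]_M$. Combining (21), (22), (d) and the claim gives
$$\mathbb E[e\tau]\ge c_1-C/M-CM\sqrt{md/n}-o(1).$$
First choose $M$ large, and then require $n/(md)$ and $d$ to be large. This makes $\mathbb E[e\tau]\ge c_1/2$.

The variable $\tau$ is determined by $(x_0,\mathcal X,\mathcal Y)$, so $\mathbb E[e\tau]=\mathbb E[(\hat f_{\rm B}-\hat f_\Theta)\tau]$. Since $|\tau|\le M$,
$$\mathbb E(\hat f_{\rm B}-\hat f_\Theta)^2\ge\frac{c_1^2}{4M^2}.$$

Finally, $|e-[e]_{M'}|\le e^2/M'$, so $\mathbb E\big[[e]_{M'}\tau\big]\ge c_1/4$ for a large constant $M'$. As a function of $y_0$, the variable $[e]_{M'}\tau$ is bounded by $MM'$, and by symmetry it has mean zero under $\mathsf Q'$. Hence
$$\mathbb E\,\mathrm{TV}(\mathsf P_0,\mathsf Q')\ge\frac{c_1}{8MM'}.\qquad\square$$
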